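# Long Steps in Convex Stochastic Approximation: The Trade-off Between Acceleration and Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much the last iterate of the stochastic approximation (SA) algorithm can gain from the choice of $N$ nonnegative step sizes. The objective is convex with an $L$-Lipschitz gradient, the dimension is unrestricted, and the initial distance to a minimizer is at most $R$. The gradient noise has variance at most $\sigma^2$, with $s=\sigma/(LR)\le\sqrt N$. Put
$$r_\nu=LR^2\max\{N^{-\nu},\ N^{-1}(s^2N)^{(\nu-1)/(2\nu-1)},\ sN^{-1/2}\}.$$
For deterministic step size sequences, the minimax expected error is $r_\nu$ with $\nu=\log_2(1+\sqrt2)$, up to a factor $N^{o(1)}$. It is attained by a new scheme that mixes long and safe steps. For convex quadratics, the minimax error is $r_2$ up to absolute constants, and the lower bound holds for every adaptive rule, including rules that use function values. Consequently, no such rule matches the rate of momentum methods when $N^{-2}\ll s\ll N^{-1/2}$.

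**Key words.** stochastic approximation, adaptive step size, long steps, silver step sizes, smooth convex optimization, minimax rate

## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$
where $f$ is smooth and convex, with optimal value $f^*$ and gradient $g$. At an iterate $x_k$ we observe $G_k=g(x_k)+\varepsilon_k$, where $\varepsilon_k$ is random noise. The *Stochastic Approximation* (SA) algorithm of Robbins and Monro, [1], is
$$x_{k+1}=x_k-a_kG_k,\qquad a_k\ge0,\quad k=0,\dots,N-1.\tag{2}$$

Attempts to accelerate (2) through the step sizes go back to Kesten, [2]; see also [3]. Kresoja, Lužanin and Stojkovska, [4, 5], use noisy function values to choose between large, safe and zero steps. They study almost sure convergence and report good numerical performance. Their work leads to a quantitative question: how much can any mixture of large and safe steps achieve, and can function values raise that limit?

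Without noise, much is known. Chebyshev steps give the rate $N^{-2}$ on quadratics, [6], and they can be ordered so as to tolerate perturbations, [7, 8]. On smooth convex functions, the silver steps of Altschuler and Parrilo, [9], give $N^{-\nu_*}$, where
$$\nu_*=\log_2(1+\sqrt2)\approx1.272.$$
Rules for composing such sequences are developed in [10, 11]. Lower bounds for predetermined steps appear in [12, 13, 14], and Ye and Liu, [14], show that $\nu_*$ is the optimal noiseless exponent.

With noise, Grimmer and Shen, [15], give an exact analysis of steps in $[0,1.5/L]$. They identify the minimax sequence when the noise bound is at least of order $N^{-1/2}$. Large steps for strongly convex stochastic problems are studied in [16]. If momentum is allowed, the optimal rate is $LR^2/N^2+\sigma R/\sqrt N$, [17]. To our knowledge, no matching bounds for (2) were known between the noiseless case and the case of large noise.

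In this paper we determine the rate exponent throughout that range. Let $L$, $R$ and $\sigma^2$ bound the Lipschitz constant of $g$, the initial distance and the noise variance. For $s=\sigma/(LR)\le\sqrt N$, define
$$r_\nu=LR^2\max\left\{\frac1{N^\nu},\ \frac{(s^2N)^{(\nu-1)/(2\nu-1)}}{N},\ \frac{s}{\sqrt N}\right\}.\tag{3}$$
We prove two results about the worst-case value of $E[f(x_N)]-f^*$ in unrestricted dimension.

- On smooth convex functions, the best deterministic step size sequence has error $r_{\nu_*}N^{\pm o(1)}$, uniformly in $s$ (Theorems 3.1 and 4.2).
- On convex quadratics, the best rule of any kind has error of order $r_2$ (Theorems 3.2 and 4.1). A deterministic sequence attains it. The lower bound holds even for a rule that knows $f$ and all future noise.

The new feature is the middle term of (3). It dominates for $N^{-\nu}\le s\le N^{-1/2}$, and its origin can be described as follows. Take $L=R=1$. A stable sequence with steps up to $A\ge1$ has total length at most about $NA^{1-1/\nu}$, while steps of size $A$ leave an error of order $\sigma^2A$. The middle term balances these two effects.

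The noiseless exponents are not claimed as new. Lemma 3.1 is a stochastic version, with slack, of the composition rules in [10, 11]. Section 4.3 uses ideas from [12, 13, 14]: passing a displacement to a new coordinate at selected long steps, bending the trajectory, and optimizing the selection. We need a bound at every step length, so all these arguments are given in full.

Section 2 contains the assumptions and some standard facts. Section 3 presents the step size scheme and the upper bounds. Lower bounds are proved in Section 4, and Section 5 concludes.

## 2 Preliminaries

Let $\{\mathcal F_k\}$ be a filtration such that $\varepsilon_k$ is $\mathcal F_{k+1}$-measurable, and let $x_0$ be deterministic. We use the following assumptions.

**A1** The function $f$ is convex, $g$ is $L$-Lipschitz, and $f$ has a minimizer $x^*$ with $\|x_0-x^*\|\le R$.

**A2** For all $k$, $E(\varepsilon_k|\mathcal F_k)=0$ and $E(\|\varepsilon_k\|^2|\mathcal F_k)\le\sigma^2$ a.s.

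**A3** The function $f$ is quadratic.

Assumption A3 is imposed only where stated. By rescaling, we take $L=R=1$ from now on, and we always assume $0\le\sigma\le\sqrt N$. For deterministic steps all iterates are square integrable, so the expectations below are finite.

For $\nu\in\{\nu_*,2\}$, put $p=1/\nu$ and define the *critical step size*
$$A=\begin{cases}(\sigma^2N)^{-1/2},&\sigma^2N>1,\\ \min\{(\sigma^2N)^{-1/(2-p)},\,N^\nu\},&\sigma^2N\le1,\end{cases}\tag{4}$$
with $A=N^\nu$ if $\sigma=0$. Substitution in (3) gives
$$r_\nu=\frac1{N\min\{A,A^{1-p}\}},\qquad \sigma^2A\le r_\nu\le\min\{1,1/A\}.\tag{5}$$
Moreover, $\sigma^2A=r_\nu$ unless $A=N^\nu$.

We need three standard facts. First, for a point $x$ write
$$g_x=g(x),\qquad y_x=x-g_x,\qquad h_x=f(x)-\tfrac12\|g_x\|^2.$$
Under A1, the inequality $f(u)\ge f(x)+\langle g_x,u-x\rangle+\frac12\|g_u-g_x\|^2$ holds, [18, Theorem 2.1.5]. It is equivalent to
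$$h_u\ge h_x+\langle g_x,y_u-y_x\rangle.\tag{6}$$

Second, let $\omega_B$ be the arcsine distribution on $[1,B]$. For every real $a$, [19],
$$\int\log|u-a|\,d\omega_B(u)=\log\frac{B-1}4+\operatorname{arcosh}\max\left\{1,\frac{|2a-B-1|}{B-1}\right\}.\tag{7}$$

Third, let a $d\times N$ matrix, $d\ge N$, have independent standard normal entries. Its least singular value is at least $\sqrt d-\sqrt N-t$ with probability at least $1-e^{-t^2/2}$, [20, Theorem II.13].

Finally, to a step size sequence we associate
$$P(\lambda)=\prod_{j}(1-a_j\lambda),\qquad P_k(\lambda)=\prod_{j>k}(1-a_j\lambda),\qquad S(B)=\sum_k\min\{a_k,B\}.$$
Under A3, with Hessian $H$, iteration (2) gives
$$x_N-x^*=P(H)(x_0-x^*)-\sum_ka_kP_k(H)\varepsilon_k.\tag{8}$$

## 3 New Stochastic Approximation Algorithm

### 3.1 The Step Size Scheme and the Algorithm

In Sections 3.1–3.3 we take $\nu=\nu_*$, so that $(\sqrt2-1)^p=1/2$.

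The scheme joins two shorter sequences by one step. A long joining step accelerates, but it also amplifies earlier noise. A unit joining step, placed after a short first part, keeps that amplification small. A weight $w$ records how much the noise in each part matters and decides which join is used.

Fix $\delta\in(0,1/10)$, and put $q=p+\delta$ and $t=(q+\delta)/2$. Choose $s_1\in(\sqrt2-1,1/2)$ and $s_2\in(0,1/2)$ such that
$$\begin{aligned}2s_1^q&<1,& s_1^{1+t}+s_1^t&<1,\\ s_2^{2+\delta}+(1-s_2)^\delta&<1,\qquad& s_2^{1+t}+(1-s_2)^t&<1.\end{aligned}\tag{9}$$
The first line holds near $\sqrt2-1$, because $q>p$, $t>p/2$ and $\sqrt2(\sqrt2-1)^{p/2}=1$. The second line holds for small $s_2$.

Let $W_0$ be a large integer, to be fixed in Lemma 3.2. For $W\in\mathbb N$ and $w>0$, define a finite sequence $\mathcal B(W,w)$ as follows. If $W\le W_0$, it consists of $W-1$ unit steps. Otherwise,
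$$\mathcal B(W,w)=\Big(\mathcal B\big(U,(U/W)^2w\big),\ 1+b,\ \mathcal B(V,w)\Big),\qquad b=W-U-V,\tag{10}$$
where

- $U=V=\lceil s_1W\rceil$ if $wW^\delta\le W^q$ (*long join*),
- $U=\lceil s_2W\rceil$ and $V=W-U$ otherwise (*safe join*).

**ALGORITHM 1** *Long-Safe Stochastic Approximation*

Step 0. Initialization. Given $N$, $\sigma$ and $\delta$, compute $A$ from (4). If $A<1$, set all $a_k=A$ and go to Step 3.

Step 1. Block selection. Take the largest integer $W\le A$ for which $\mathcal B(W,W^p)$ has at most $N$ steps.

Step 2. Step size selection. Repeat $\mathcal B(W,W^p)$ as often as $N$ steps allow, with one unit step between consecutive copies. Set any remaining steps to zero.

Step 3. Iteration. Run (2) and return $x_N$.

### 3.2 Properties of the Step Size Sequence

Consider a finite sequence of nonnegative steps with sum $W-1$. Suppose it is used within (2), under A1–A2, and leads from a square integrable iterate $x$ to an iterate $x'$. Let $Z$ be the sum of the vectors $a_k\varepsilon_k$ over these steps.

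We call the sequence a *block of mass $W$ and index $m$* if there is always an integrable random variable $\Xi$, with $E[\Xi]\le mW^2\sigma^2$, such that a.s.
$$2W(h_{x'}-h_u)+\|y_{x'}-y_u\|^2+W^2\|g_{x'}\|^2\le\|x-Z-y_u\|^2+\Xi\quad\text{for all }u.\tag{11}$$
Since $\Xi$ does not depend on $u$, the point $u$ may depend on the noise inside the block. By (6), the empty sequence is a block of mass 1 and index 0.

**Lemma 3.1** *Let two blocks have masses $U,V$ and indices $m_1,m_2$. Let $b\ge0$ and $W=U+V+b$, and suppose that $bW<UV$. Put*
$$\mu=\frac{W^2}{V^2}-1,\qquad\kappa=\frac{(U+b)(UV-bW)}{V^2(V+b)}.$$
*Then the first block, followed by the step $1+b$ and the second block, is a block of mass $W$ and index*
$$(U/W)^2m_1+m_2+\mu+\mu^2/(4\kappa).$$

**Proof.** Subscripts 1 and 2 refer to the two blocks and their end points. Let $Z'=Z-Z_1$ be the noise accumulated after the first block. It has conditional mean zero given the history up to the end of that block, and $E\|Z'\|^2\le W^2\sigma^2$. For the second block, (11) reads
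$$2V(h_2-h_u)+\|y_2-y_u\|^2+V^2\|g_2\|^2\le\|y_1-bg_1-Z'-y_u\|^2+\Xi_2.\tag{12}$$
By (6),
$$\|y_1-bg_1-y_u\|^2\le\|y_1-y_u\|^2-2b(h_1-h_u)+b^2\|g_1\|^2.$$
Combining these two inequalities with (11) for the first block, we obtain (11) for the whole sequence, with
$$\begin{aligned}\Xi&=\Xi_1+\Xi_2+2\langle x-Z_1-y_1+bg_1,Z'\rangle+\Delta,\\ \Delta&=2(U+b)(h_2-h_1)+(W^2-V^2)\|g_2\|^2-(U^2-b^2)\|g_1\|^2.\end{aligned}$$
The inner product has mean zero, so it remains to bound $E[\Delta]$.

Put $d=y_2-y_1$. Taking for $u$ in (12) each of the two end points, and using (6), we get
$$\begin{aligned}2V(h_2-h_1)+\|d\|^2+V^2\|g_2\|^2&\le\|bg_1+Z'\|^2+\Xi_2,\\ V^2\|g_2\|^2&\le\|d+bg_1+Z'\|^2+\Xi_2,\\ h_1-h_2+\langle g_1,d\rangle&\le0.\end{aligned}$$
Since $\mu=(U+b)(W+V)/V^2$, we have $0<\kappa\le\mu$. Add the three inequalities with the nonnegative weights
$$\frac{\mu+\kappa}2,\qquad\frac{\mu-\kappa}2,\qquad b(\mu-\kappa)+2\kappa(V+b).$$
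Direct computation, using $(U+b)(V+b)=UV+bW$, shows that
$$\mu(V-b)-\kappa(V+b)=2(U+b),\qquad\kappa(V+b)^2+\mu b^2=U^2-b^2.$$
Hence, with $v=d+(V+b)g_1$ and a deterministic constant $c$, the sum is
$$\Delta+\kappa\|v\|^2\le\mu(\Xi_2+\|Z'\|^2)+(\mu-\kappa)\langle v,Z'\rangle+c\langle g_1,Z'\rangle.$$
The last term has mean zero, and $(\mu-\kappa)\langle v,Z'\rangle\le\kappa\|v\|^2+\mu^2\|Z'\|^2/(4\kappa)$. Therefore
$$E[\Xi]\le\sigma^2\Big(m_1U^2+(1+\mu)m_2V^2+\big(\mu+\mu^2/(4\kappa)\big)W^2\Big).$$
The claim follows from $(1+\mu)V^2=W^2$. ∎

With long joins alone, the index given by Lemma 3.1 grows like a fixed positive power of $W$. The next lemma shows that safe joins make this power arbitrarily small, at almost no cost in the number of steps.

**Lemma 3.2** *There are $W_0$ and $C$, depending only on $\delta,s_1,s_2$, such that for every $W\in\mathbb N$ the sequence $\mathcal B(W,W^p)$ is a block of mass $W$, with fewer than $CW^q$ steps and index at most $CW^\delta$.*

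**Proof.** Write $\alpha=U/W$ and $\beta=V/W$. As $W\to\infty$, the pair $(\alpha,\beta)$ tends to $(s_1,s_1)$ for long joins and to $(s_2,1-s_2)$ for safe joins. Both limits satisfy $1-\alpha-\beta<\alpha\beta$, and $\mu,\kappa$ are continuous functions of $(\alpha,\beta)$.

By (9), there are $W_0$, $K$ and $c>0$ with the following properties. For $W>W_0$, both joins satisfy the hypotheses of Lemma 3.1, and
$$\alpha\ge c,\qquad\mu+\mu^2/(4\kappa)\le K,\qquad\alpha^{1+t}+\beta^t\le1-c.$$
In addition, $\alpha^q+\beta^q\le1$ for long joins, and $\alpha^{2+\delta}+\beta^\delta\le1$ for safe joins.

For a block of index $m$, let $\ell$ be its number of steps plus one, and let $\bar m=m+K/c^2$. Under a join,
$$\ell=\ell_1+\ell_2,\qquad\bar m\le\alpha^2\bar m_1+\bar m_2.$$
We prove by induction on $W$ that, for all $w>0$, the block $\mathcal B(W,w)$ satisfies
$$\ell+w\bar m\le C_0\big(X+Y+\sqrt{XY}/c\big),\qquad X=W^q,\quad Y=wW^\delta.\tag{13}$$
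For $W\le W_0$, unit steps form a block by Lemma 3.1 with $b=0$, so (13) holds for large $C_0$. For $W>W_0$, the induction hypothesis and (10) bound the left side by
$$C_0\Big((\alpha^q+\beta^q)X+(\alpha^{2+\delta}+\beta^\delta)Y+(1-c)\sqrt{XY}/c\Big).$$
The coefficients of $X$ and $Y$ are at most 2. By the choice of the join, the larger of $X$ and $Y$ has coefficient at most 1. The excess is thus at most $\min\{X,Y\}\le\sqrt{XY}$, which is exactly the saving in the third term. This proves (13). For $w=W^p$ we have $X=Y=W^q$, and the lemma follows. ∎

### 3.3 Convergence Analysis

**Theorem 3.1** *Assume that A1–A2 hold. For every $\delta\in(0,1/10)$ there is $C_\delta$ such that Algorithm 1 satisfies*
$$E[f(x_N)]-f^*\le C_\delta N^{4\delta}r_{\nu_*}.$$

**Proof.** Consider $J$ copies of a block of mass $W$ and index $m$, separated by unit steps. Let $z_j$ be the end point of the $j$th copy, and put
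$$e_j=E[f(z_j)]-f^*,\qquad v=(m+1)W\sigma^2/2.$$
Copy $j+1$ starts at $y_{z_j}-\varepsilon$, where $\varepsilon$ is the noise of the unit step. Note that $h_u\le f(u)$ and $2Wh_x+W^2\|g_x\|^2\ge2Wf(x)$. For $u=x^*$, or $u=z_i$ with $i\le j$, inequality (11) therefore gives
$$2W\,E[f(z_{j+1})-f(u)]+E\|y_{z_{j+1}}-y_u\|^2\le E\|y_{z_j}-y_u\|^2+2Wv.$$
For the first copy, the same holds with $u=x^*$ and with $x_0$ in place of $y_{z_j}$.

We use the suffix argument of [21]. Let $\bar e_i$ be the mean of $e_i,\dots,e_J$. Summing with $u=x^*$ gives $\bar e_1\le1/(2WJ)+v$. Summing with $u=z_i$ gives $\bar e_{i+1}\le e_i+v$, that is, $\bar e_{i+1}\le\bar e_i+v/(J-i+1)$. Hence
$$e_J\le\frac1{2WJ}+v(1+\log J).\tag{14}$$

Let $A\ge1$. By Lemma 3.2 and $A\le N^{1/p}$, the choices in Algorithm 1 satisfy
$$cAN^{-2\delta}\le W\le A\le N^2,\qquad J\ge cN/W^q$$
for some $c=c(\delta)>0$. Thus (14) is at most
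$$CW^\delta\left(\frac1{NW^{1-p}}+\sigma^2W\log(2N)\right),$$
and (5) gives the claim.

If $A<1$, apply (14) to the function $Af$, with noise level $A\sigma$, $W=1$, $m=0$ and $J=N+1$. Division by $A$ bounds the error by $C(1/(NA)+\sigma^2A\log(2N))$, and (5) applies again. ∎

### 3.4 Quadratic Problems

For quadratics we use Chebyshev steps in the stable order of [7, 8].

**Theorem 3.2** *There is a deterministic nonnegative step size sequence, depending only on $N$ and $\sigma$, such that under A1–A3*
$$E[f(x_N)]-f^*\le Cr_2,$$
*where $C$ is an absolute constant.*

**Proof.** By (8) and A2, with suprema over $\lambda\in[0,1]$,
$$2(E[f(x_N)]-f^*)\le\sup\lambda P(\lambda)^2+\sigma^2\sum_ka_k^2\sup\lambda P_k(\lambda)^2.\tag{15}$$
Let $T_m$ be the Chebyshev polynomial of degree $m=2^j$. For $-1\le c<1$, put $Q_{m,c}(\lambda)=(T_m(1-2\lambda)-c)/(1-c)$. The polynomial $Q_{1,c}$ represents the single step $2/(1-c)$, and
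$$Q_{2m,c}=Q_{m,c'}\,Q_{m,-c'},\qquad c'=\sqrt{(1+c)/2}.$$
Order the steps recursively, with those of $Q_{m,c'}$ first. The product that follows any step then consists of factors $Q_{m',c}$ with $c\le0$. Its modulus on $[0,1]$ is therefore at most 1.

Write $\lambda=\sin^2\phi$. The sequence for $Q_{2^j,-1}=\cos^2(2^j\phi)$ has $2^j$ positive steps with sum $4^j$. Put $\Pi_j=\prod_{i<j}\cos^2(2^i\phi)$, so that $4^j\lambda\Pi_j=\sin^2(2^j\phi)$. Where $\Pi_{j+1}\ne0$,
$$1/\Pi_{j+1}\ge(1+\sin^2(2^j\phi))/\Pi_j=1/\Pi_j+4^j\lambda.$$
Hence $\Pi_j\le(1+(4^j-1)\lambda/3)^{-1}$.

Take $A$ from (4) with $\nu=2$. Let $a=\min\{A,1\}$, let $J$ be the integer with $4^J\le\max\{A,1\}<4^{J+1}$, and let $M=\lfloor N/2^J\rfloor\ge1$. For $j=J-1,\dots,0$, run the sequence for $Q_{2^j,-1}$ exactly $M$ times. Then take the steps $ai/M$ for $i=M,\dots,1$. This uses $M2^J\le N$ steps, and the remaining ones are zero.

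We now apply $\lambda/(1+\tau\lambda)^2\le1/(4\tau)$ to each part of (15).

- The whole product satisfies $|P|\le(1+aM4^J\lambda/3)^{-1}$. So the first term is $O(1/(aN2^J))=O(r_2)$.
- For a step in stage $j$ we have $a=1$ and $|P_k|\le(1+M4^j\lambda/3)^{-1}$. The squares of the steps in this stage sum to at most $M16^j$, so the stage contributes at most $\sigma^24^j$.
- The step $ai/M$ is followed by steps in $[0,1]$ with sum $ai(i-1)/(2M)$. It contributes at most $\sigma^2a/M$.

The second term of (15) is thus $O(\sigma^2A)$, which is $O(r_2)$ by (5). ∎

## 4 Lower Bounds

### 4.1 The Noise Cost of Long Steps

Both lower bounds rest on the following lemma. If steps below $B$ cannot make enough progress, then the longer steps leave noise of order $\sigma^2B$.

**Lemma 4.1** *Let $a_k\ge0$, $B>0$ and $\lambda>0$, with $\lambda S(B)\le1/8$. If $P(\lambda)\le1/2$, then some step exceeds $2B$, and*
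$$\lambda\sum_ka_k^2P_k(\lambda)^2\ge B/16.$$

**Proof.** Write $P_k=P_k(\lambda)$, so that $P_{N-1}=1$ and $P_{-1}=P(\lambda)$. Let $i$ be the largest index with $P_{i-1}\le1/2$. Then $1/2<P_k\le1$ for $k\ge i$, and
$$\frac12\le1-P_{i-1}=\lambda\sum_{k\ge i}a_kP_k\le\lambda\sum_{k\ge i}a_k.$$
If all steps were at most $2B$, the right side would be at most $2\lambda S(B)\le1/4$. Next, $a\le\min\{a,B\}+a^2/B$ gives $\lambda\sum_{k\ge i}a_k^2\ge3B/8$. The claim follows from $P_k>1/2$. ∎

It remains to bound $S(B)$ for any sequence with small error.

### 4.2 Arbitrary Rules on Quadratic Problems

Let $D\ge4$ be a power of 4. Choose $B\in\{4,16,\dots,D\}$ with probability proportional to $B$, and draw $u$ from $\omega_B$. Let $\pi$ be the distribution of $1/u$. It is supported on $[1/D,1]$.

**Lemma 4.2** *Let $a_k\ge0$ and $\int P^2d\pi\le1$. Then $S(D)\le72N\sqrt D$. If also $D>64N^2$, then all steps are smaller than $2D$.*

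**Proof.** The arcosh term in (7) is nonnegative and exceeds 1 for $a\ge2B$. At $a=0$ it equals $\log\frac{\sqrt B+1}{\sqrt B-1}\le4/\sqrt B$. Therefore
$$\int\log|1-a/u|\,d\omega_B(u)\ge I\{a\ge2B\}-4/\sqrt B,$$
where $I$ is the indicator function. Jensen's inequality gives $\int\log|P|\,d\pi\le0$. Consequently,
$$\sum_BB\cdot\#\{k:a_k\ge2B\}\le4N\sum_B\sqrt B\le8N\sqrt D.$$
The term $B=D$ gives the second claim. The first follows from $\min\{a,D\}\le8+8\sum_BB\,I\{a\ge2B\}$. ∎

**Theorem 4.1** *There is an absolute constant $c>0$ with the following property. For all $N$ and $\sigma\le\sqrt N$, there is a problem satisfying A1–A3, in dimension $n=32N^2(N+2)$ and with independent noise $\varepsilon_k\sim\mathcal N(0,\sigma^2I/n)$, such that with probability at least $1/2$*
$$f(x_N)-f^*\ge cr_2\quad\text{simultaneously for all }(a_0,\dots,a_{N-1})\in[0,\infty)^N.$$

**Proof.** Take $A$ from (4) with $\nu=2$, and let $D$ be the least power of 4 exceeding $64\max\{A,1\}$. Put $\lambda_0=r_2/10^4$ and $w_0=1/2$.

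The measure $(2D\lambda)^{-1}d\pi(\lambda)$ has mass at most $1/2$. Let $\lambda_i\in[1/D,1]$ and $w_i>0$, $1\le i\le N+1$, be the nodes and weights of its Gauss quadrature. This rule is exact up to degree $2N+1$.

Split $\mathbb R^n$ into orthogonal subspaces $E_0,\dots,E_{N+1}$ of dimension $16N^2$ and a subspace $E'$ of dimension $d=n/2$. Let $f(x)=\frac12\langle Hx,x\rangle$, where $H$ has eigenvalue $\lambda_i$ on $E_i$ and $\lambda_0$ on $E'$. Let the component of $x_0$ in $E_i$ have squared norm $w_i$, and let its component in $E'$ be zero. Then $\|x_0\|\le1$.

Consider two events, both trivial if $\sigma=0$.

- In every $E_i$, the component of $x_0$ has squared distance at least $w_i/4$ from the span of the $N$ noise components. Its squared projection onto that span has mean $w_i/(16N)$. By Markov's inequality, the event fails with probability at most $(N+2)/(12N)\le1/4$.
- In $E'$, the noise components satisfy $\|\sum c_k\varepsilon_k\|^2\ge\sigma^2\sum c_k^2/8$ for all real $c_k$. By the singular value bound with $t=\sqrt d/4$, this fails with probability at most $e^{-d/32}<1/4$.

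On their intersection, (8) gives, for all step size sequences,
$$16f(x_N)\ge\frac1D\int P^2d\pi+\lambda_0P(\lambda_0)^2+\sigma^2\lambda_0\sum_ka_k^2P_k(\lambda_0)^2.\tag{16}$$
If $\int P^2d\pi>1$, the first term is at least $r_2/256$ by (5). Otherwise Lemma 4.2 applies. For $A\ge1$ it gives
$$S(A)\le S(D)\le1152N\sqrt A=1152/r_2,$$
and for $A<1$ we have $S(A)\le NA=1/r_2$.

If $A=N^2$, all steps are below $2D$, so Lemma 4.1 with $B=D$ forces $P(\lambda_0)>1/2$. In every other case $\sigma^2A=r_2$. Lemma 4.1 with $B=A$ then shows that either $P(\lambda_0)>1/2$ or the last term of (16) is at least $r_2/16$. In all cases the right side of (16) is at least $\lambda_0/4$. ∎

**Remark 4.1** The event in Theorem 4.1 does not depend on the steps. The theorem therefore covers the gradient versions of the algorithms in [2, 3, 4, 5], and any other rule that selects nonnegative steps from noisy or exact function values. Since zero steps are allowed, it also covers the best of the first $N$ iterates.

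### 4.3 Deterministic Step Sizes on Smooth Convex Problems

Now let $p=1/\nu_*$, and fix a deterministic nonnegative sequence. Let $e$ be the supremum of $f(x_N)-f^*$ over all problems satisfying A1 with zero noise. We first bound $e$ from below in terms of any selection of long steps.

**Lemma 4.3** *For $\theta\in(0,1)$ and $Q\ge1$ there is $B_0\ge1$ such that the following holds for $B\ge B_0$. Select any $k\ge0$ steps $b_1,\dots,b_k\ge B$, listed in order of occurrence. Let $U_0,\dots,U_k$ be the sums of the other steps before, between and after them. Then*
$$e\ge\frac1{4(U_k+B)}\prod_{i=1}^k\left(\frac{\theta\min\{b_i,QB\}}{U_{i-1}+B}\right)^2.$$

**Proof.** *One link.* Consider nonnegative steps with sum $U$, followed by a step $b\ge B$. We construct a convex function $\Phi\ge0$ on $\mathbb R^2$ with 1-Lipschitz gradient, and numbers $D,D',l>0$, such that:

(i) $\Phi(X,0)=0$ for $X\le0$;

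(ii) gradient descent from $(D,0)$ keeps $X\ge0$, keeps $Y\le l$ before the step $b$, and ends at a point $(X',l+D')$;

(iii) $\Phi(X',Y)=0$ for $Y\ge l$;

(iv) $D'/D\ge\theta\min\{b,QB\}/(U+B)$.

Choose $\theta_1\in(\theta,1)$ and $\gamma\in(0,1/(2Q)]$ with $\theta_1>\theta(1+\gamma)^2$. Put $\omega=\theta_1\min\{1,QB/b\}$ and
$$\mathcal E=\{v:v_1^2+v_2^2/\omega^2\le1\},\qquad K=\{v\in\mathcal E:0\le\gamma v_2\le v_1\}.$$
The function $\varphi(z)=\max_{v\in K}(\langle v,z\rangle-\frac12\|v\|^2)$ is convex and nonnegative. Its gradient is the projection onto $K$.

We build a trajectory of $\varphi$ backwards. Just before the step $b$, it is at the boundary point $\bar z=(\gamma\zeta,\zeta)$ of $\mathcal E$, where $\omega/(1+\gamma)\le\zeta\le\omega$.

Suppose that $z'$ has positive coordinates, is not interior to $\mathcal E$, and is to be reached by a step $a$. Choose $t\ge0$, $t>a-1$, such that
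$$v=\left(\frac{z_1'}{1+t-a},\ \frac{z_2'}{1+t/\omega^2-a}\right)$$
lies on the boundary of $\mathcal E$. Such a $t$ exists by continuity. Indeed, $v\to0$ as $t\to\infty$. If $a<1$, then $v$ is not interior at $t=0$, and if $a\ge1$, then $v_1\to\infty$ as $t\downarrow a-1$. The preceding point is
$$z=z'+av=\big((1+t)v_1,\ (1+t/\omega^2)v_2\big),$$
whose projection onto $\mathcal E$ is $v$.

With $\tau=a/(1+t)<1$ and $\varrho=(1+t)/(1+t/\omega^2)\le1$, we have
$$z_1'/z_1=1-\tau,\qquad z_2'/z_2=1-\varrho\tau.$$
By induction, $v_2/v_1\le z_2/z_1\le1/\gamma$. Thus $v\in K$ and $v=\nabla\varphi(z)$, as required.

Put $\chi=2/(1+\theta_1^{-2})<1$. If $t\ge1$, then $\varrho\le\chi$, so $1-\varrho\tau\ge(1-\tau)^\chi$. Hence $z_2/z_1^\chi$ does not increase in this backward step. If $t<1$, and also at $\bar z$, we have $z_1\le2$ and so $z_2/z_1^\chi\le2/\gamma$. The initial point $z^0$ therefore satisfies
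$$z_1^0\le U+1,\qquad z_2^0\le(2/\gamma)(U+1)^\chi.$$

Define
$$l=z_2^0,\qquad\xi=l/\gamma+b\gamma\zeta,\qquad\Phi(X,Y)=\varphi(X-\xi,\,l-Y),$$
and put $D=\xi+z_1^0$ and $D'=(b-1)\zeta$. Property (i) holds because $lv_2\le\xi v_1$ on $K$. The step $b$ takes $\bar z$ to $(1-b)\bar z$, and $\varphi$ vanishes on the nonpositive quadrant. This gives (ii) and (iii).

Since $b\gamma\zeta\le B/2$ and $\chi<1$, there is $C=C(\theta_1,\gamma)$ with
$$D\le(1+\gamma)U+C+B/2,\qquad D'\ge\frac{(1-1/B)\,\theta_1\min\{b,QB\}}{1+\gamma}.$$
So (iv) holds for large $B$. Replacing $\Phi$ by $c^2\Phi(\cdot/c)$, we may prescribe any value $D>0$.

*The chain.* Apply this construction to the halved steps, with $B/2$ in place of $B$. The ratio in (iv) is unchanged. Starting from $D_0=1$ and $l_0=0$, we obtain links $\Phi_i$ with input $D_{i-1}$, output $D_i$ and threshold $l_i$. Define
$$2f(x)=\sum_{i=1}^k\Phi_i\big(x^{(i-1)}-l_{i-1},\,x^{(i)}\big)+\max_{0\le v\le\bar v}\Big(v\big(x^{(k)}-l_k\big)-\tfrac12v^2\Big),\qquad\bar v=\frac{D_k}{U_k+1}.$$
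The odd-numbered terms act on disjoint coordinates, and so do the even-numbered ones. Hence $f$ has a 1-Lipschitz gradient. Also $f\ge0=f(0)$, and we start from $x_0=(1,0,\dots,0)$.

By (i)–(iii) and induction, while one link is traversed all other terms vanish. Being nonnegative, they also have zero gradient. After the last selected step, the last term has constant derivative $\bar v$ and ends with value $\bar v^2(U_k+1)/2$. Thus $f(x_N)=D_k^2/(4(U_k+1))$, and (iv) completes the proof. ∎

The next two lemmas show how to select the steps.

**Lemma 4.4** *Let $0<q<p$ and $\theta=2^{(q-p)/p}$. If $U,V,b>0$ and $\theta b(U+V+b)\le UV$, then $(U+V+b)^q\le U^q+V^q$.*

**Proof.** We first show that $\psi(\alpha)=\alpha^p+\big(\frac{1-\alpha}{1+\alpha}\big)^p\ge1$ on $[0,1]$. Its critical points solve
$$(p-1)\log\frac{\alpha(1+\alpha)}{1-\alpha}+2\log(1+\alpha)=\log2.$$
The derivative of the left side, multiplied by $\alpha(1-\alpha^2)$, is a nonzero quadratic. So there are at most three critical points.

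The map $\alpha\mapsto(1-\alpha)/(1+\alpha)$ preserves $\psi$ and exchanges the two sides of $\sqrt2-1$. Hence $(0,\sqrt2-1)$ contains at most one critical point. As $\psi=1$ at both ends of this interval and $\psi>1$ near 0, we get $\psi\ge1$.

Now let $\alpha\le\beta$ be the ratios of $U$ and $V$ to $U+V+b$. The hypothesis implies $(1+\alpha/\theta)(1+\beta)\ge2$, and so $(\alpha/\theta)^p+\beta^p\ge1$. Since $\alpha\le1/2$, we have $\alpha^q\ge(\alpha/\theta)^p$. Also $\beta^q\ge\beta^p$. ∎

**Lemma 4.5** *Let $q,\theta$ be as in Lemma 4.4, and consider a list of positive numbers $w_0,b_1,w_1,\dots,b_m,w_m$. For $T\subseteq\{1,\dots,m\}$, delete the entries $b_j$ with $j\in T$. Let $F(T)$ be the product of the sums of the $|T|+1$ remaining pieces, divided by $\prod_{j\in T}\theta b_j$. Then*
$$\min_TF(T)\le\Big(\sum_iw_i^q\Big)^{1/q}.$$

**Proof.** Denote the right side by $K$. We use induction on $m$, the case $m=0$ being clear. Suppose that for some $j$
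$$\theta b_j(w_{j-1}+w_j+b_j)\le w_{j-1}w_j.\tag{17}$$
Then we merge these three entries into one, and the claim follows from Lemma 4.4 and the induction hypothesis. This covers all sufficiently small $b_j$. Splitting the list at $j$ gives $\min F\le K^2/(\theta b_j)$, which covers all sufficiently large $b_j$.

If the claim fails, then for fixed $w_i$ the function $\min_TF(T)$ therefore attains a maximum greater than $K$ at some $b\in(0,\infty)^m$. Let $\mathcal M$ be the family of minimizing sets at this point.

Adding $j$ to $T$ multiplies $F$ by $UV/(\theta b_j(U+V+b_j))$, where $U$ and $V$ are the sums of the two new pieces. This factor increases with $U$ and $V$, so it does not increase as $T$ grows. Thus $\log F$ is submodular, and $\mathcal M$ is closed under unions.

Every $j$ lies in some member of $\mathcal M$, since otherwise a small increase of $b_j$ would raise the minimum. Hence the full set belongs to $\mathcal M$. It is not the only member, since otherwise a small decrease of $b_1$ would raise the minimum.

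Let $J$ be the complement of a maximal proper member of $\mathcal M$. By closure under unions, each member either contains $J$ or is disjoint from it. The ratio of $F$ at the complement of $J$ to $F$ at the full set equals 1. It factors over the maximal runs of consecutive indices in $J$, and each factor is at least 1. By maximality, $J$ is a single run.

If $J=\{j\}$, then (17) holds with equality, a contradiction. Otherwise take $j,j+1\in J$, and perturb $b_j,b_{j+1}$ slightly so that their sum increases and their product decreases. This increases $F(T)$ for every $T\in\mathcal M$, again a contradiction. ∎

We can now bound $S(B)$ at every scale.

**Lemma 4.6** *For $0<q<p$ there are $c,C>0$, depending only on $q$, such that*
$$1+S(B)/B\le CNB^{-q}\qquad\text{whenever }B\ge1\text{ and }Be\le c.$$

**Proof.** Fix $q_1\in(q,p)$, and let $\theta$ correspond to $q_1$ in Lemma 4.4. Choose $Q>1$ so large that
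$$1+\frac{Q^{1-q_1}}{\theta(1-q_1)}\le Q^{1-q}.\tag{18}$$
Take $B_0$ from Lemma 4.3, and put $c=1/(4Q^2)$ and $M(B)=1+S(B)/B$.

Let $B\ge B_0$ and $Be\le c$. Form a list as follows. The entries $b_j$ are the steps of size at least $B$, divided by $B$. The entries $w_i$ are $1+u_i/B$, where the $u_i$ are the sums of the smaller steps before, between and after them. Then $w_i\ge1$ and $\sum w_i=M(B)$.

For $\Gamma\in[1,Q]$, let $k=k(\Gamma)$ be the number of steps of size at least $\Gamma B$. Select all of them. They cut the list into $k+1$ segments. In each segment, select the further steps given by Lemma 4.5 with exponent $q_1$. Lemma 4.3, the bound $w_i^{q_1}\le w_i$, and the inequality of arithmetic and geometric means give
$$\frac1{\theta\Gamma}\ge\sqrt{4Be}\ge(\theta\Gamma)^k\left(\frac{k+1}{M(B)}\right)^{(k+1)/q_1}.$$
Hence $k(\Gamma)+1\le M(B)(\theta\Gamma)^{-q_1}$. By (18),
$$Q\,M(QB)=M(B)+\int_1^Q(k(\Gamma)+1)\,d\Gamma\le Q^{1-q}M(B).$$
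Iterate this along $B_0,QB_0,Q^2B_0,\dots$. The claim follows because $M$ is nonincreasing and at most $N+1$. ∎

**Theorem 4.2** *For every $\eta>0$ there is $c_\eta>0$ with the following property. For all $N$, all $\sigma\le\sqrt N$ and every deterministic nonnegative step size sequence, some problem satisfying A1–A2 has*
$$E[f(x_N)]-f^*\ge c_\eta N^{-\eta}r_{\nu_*}.$$

**Proof.** Choose $q<p$ with $1/q-1/p\le\eta$. Take $c$ and $C\ge1$ from Lemma 4.6, and write $r=r_{\nu_*}$.

Apply Lemma 4.6 with $B=(2CN)^{1/q}$. Its conclusion is impossible for this $B$, so $e>c(2CN)^{-1/q}$. Since zero noise satisfies A2, this proves the theorem when $A=N^{\nu_*}$.

In all other cases $\sigma^2A=r$. If $Ae>c$, then $e>cr$ by (5), and we are done. Otherwise, Lemma 4.6 for $A\ge1$, or the bound $S(A)\le NA$ for $A<1$, gives
$$S(A)\le CN^\eta/r.$$
Put $\lambda=r/(8CN^\eta)$. Consider $f(x)=\lambda x^2/2$ on $\mathbb R$, with $x_0=1$ and independent $\mathcal N(0,\sigma^2)$ noise. By (8) and Lemma 4.1 with $B=A$,
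$$E[f(x_N)]=\frac\lambda2P(\lambda)^2+\frac{\sigma^2\lambda}2\sum_ka_k^2P_k(\lambda)^2\ge\min\left\{\frac\lambda8,\frac r{32}\right\}.\qquad∎$$

### 4.4 Comparison of the Rates

The four theorems together give the exact exponents.

**Corollary 4.1** *Let $\sigma=N^{-\gamma}$ with $\gamma\ge-1/2$. The minimax expected error of $x_N$ is $N^{-\beta+o(1)}$, where*
$$\beta=\min\left\{\nu,\ \frac{\nu+2\gamma(\nu-1)}{2\nu-1},\ \frac12+\gamma\right\}.$$
*Here $\nu=\nu_*$ for deterministic nonnegative steps under A1–A2, and $\nu=2$ for arbitrary nonnegative rules under A1–A3.*

Table 1: The exponent $\beta$ for $\sigma=N^{-\gamma}$.

| Method and problem class | $\gamma=1/2$ | $\gamma=1$ | $\gamma=3/2$ | $\gamma=2$ |
|---|---|---|---|---|
| SA, deterministic steps, smooth convex | 1 | 1.176 | 1.272 | 1.272 |
| SA, any rule, convex quadratic | 1 | 4/3 | 5/3 | 2 |
| Momentum, [17] | 1 | 3/2 | 2 | 2 |

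In both settings of Corollary 4.1, long steps improve on the classical exponent $\min\{1,1/2+\gamma\}$ exactly when $\gamma>1/2$. They keep their full noiseless exponent exactly when $\gamma\ge\nu$. At $\gamma=3/2$, every nonnegative step size rule loses a factor of order at least $N^{1/3}$ against momentum in the worst case.

## 5 Conclusions

We have determined the trade-off between acceleration by long steps and amplification of noise in the SA algorithm. On smooth convex problems, a recursive mixture of long and safe steps comes arbitrarily close to the optimal exponent for deterministic sequences, at every noise level $\sigma\le LR\sqrt N$. On convex quadratics, the rate is sharp up to constants, and choosing the steps from function values cannot improve its order.

The results concern iteration (2) with one gradient observation per step, and the lower bounds allow the dimension to grow with $N$. Averaged outputs and variable batch sizes are not covered. The sequences we construct depend on $N$, $L$ and $\sigma/(LR)$, and their constants have not been optimized.

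Two questions remain open. One is whether the factor $N^{o(1)}$ can be removed. The other concerns adaptive or randomized rules on nonquadratic convex problems, for which our results place the minimax error between a constant multiple of $r_2$ and $r_{\nu_*}N^{o(1)}$.
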